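# The Limits of Instance-Specific Noise for Geo-Private Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose each user holds a point in $\mathbb R^d$, and an untrusted analyst wants the Gaussian kernel density estimate (KDE) with bandwidth $h$. Smooth sensitivity for Geo-Privacy (GP), due to Liang and Yi, lets users far from the query point add little noise, but it needs the query in advance. They left open the design of a private functional, in which one message serves all queries.

We determine how much of the advantage of distant users can survive in such a functional. For unbiased estimation under pure $\varepsilon$-GP with $\varepsilon h\le2\sqrt d$, the best variance guarantee for users at distance at least $r$ from the query is, up to constant factors,
$$\frac{d}{\varepsilon^2h^2}\exp\Big(-\Theta\big(\min\{\varepsilon^2r^2/d,\ \varepsilon r\}\big)\Big).$$
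One mechanism attains this for all $r$. For $\sqrt d\ll\varepsilon r\ll d$ the sharp exponent is $\varepsilon^2r^2/(8d)$: mechanisms with worst-case variance $O(d/(\varepsilon h)^2)$ can approach the constant $1/8$ but cannot exceed it. When $\varepsilon h\le1$, the same constant gives a sharp threshold for density estimation in sparse regions by arbitrary non-interactive protocols, biased or not.

## 1 Introduction

Geo-Privacy [ABCP13, CABP13] is a form of differential privacy (DP) in which the privacy loss between two inputs is at most $\varepsilon$ times their distance. A basic task in its local model is kernel density estimation. User $i$ holds $x_i\in\mathbb R^d$, and the analyst wants
$$A(t)=\frac1n\sum_{i=1}^n\kappa_t(x_i),\qquad \kappa_t(x)=e^{-\|x-t\|^2/(2h^2)}.$$
Typically most users are far from $t$ and contribute almost nothing to $A(t)$. If they add as much noise as the nearby users, their noise dominates the error. We therefore ask how fast a user's variance can decay with the distance $r$ to the query.

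**Noise for one query.** Liang and Yi [LY24] extended smooth sensitivity [NRS07] to GP. Each user reports $\kappa_t(x_i)$ with centered noise whose scale decreases far from $t$. Their framework can give a variance that decays like $e^{-\Omega(\varepsilon r)}$ in every dimension (Section 2.3). However, the report is tailored to $t$, and each further query costs more privacy.

**Noise for all queries.** A noisy random Fourier feature [RR07, WNM23] gives unbiased answers to all queries from one message. Its variance, however, does not decay with $r$. Private functionals under GP were left as future work in [LY24, Section 1.2]. The question is to what extent a functional can also have instance-specific noise.

| Approach | Queries | Variance at distance $r$ |
|---|---|---|
| Smooth sensitivity, as instantiated in [LY24] | one | $\Omega((\varepsilon r)^{-2})$ |
| Smooth sensitivity, tuned as in Section 2.3 | one | $O((\varepsilon h)^{-2}e^{-\varepsilon r/2})$ |
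| One noisy Fourier feature | all | $\Theta(V_*)$ |
| This paper (optimal) | all | $\Theta(V_*)\,e^{-\Theta(\min\{\varepsilon^2r^2/d,\ \varepsilon r\})}$ |

*Table 1: Unbiased $\varepsilon$-GP estimates of $\kappa_t(x)$, for $\varepsilon h\le1$ and $r\ge h$. Here $V_*=d/(\varepsilon h)^2$.*

### 1.1 Instance-Specific Noise for Private Functionals

Let $V(r)$ be the largest variance over all pairs with $\|x-t\|\ge r$, and define
$$\Phi(s)=\max\Big\{\frac{\min(s,d)^2}{8d},\ s-8d\Big\}.$$
Checking the ranges $s\le d$, $d\le s\le9d$ and $s\ge9d$ gives
$$\tfrac1{72}\min\{s^2/d,s\}\le\Phi(s)\le\min\{s^2/d,s\}.\tag{1}$$
Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. All results are for pure GP on $\mathbb R^d$.

**Lower bound (Theorem 3.4).** If $\varepsilon h\le2\sqrt d$, every unbiased functional has $V(r)\ge cV_*e^{-C\Phi(\varepsilon r)}$. So $V(r)$ stays of order at least $V_*$ up to distance $\sqrt d/\varepsilon$, whereas for a known query the decay starts by distance $1/\varepsilon$. If also $V(0)=O(V_*)$ and $\sqrt d\ll\varepsilon r\ll d$, the exponent is at most $(1+o(1))\varepsilon^2r^2/(8d)$.

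**Matching mechanism (Theorem 4.5).** If $\varepsilon h\le2\sqrt d$ and $\alpha\in(0,1]$, there is an unbiased functional with $V(r)\le C\alpha^{-3}V_*e^{-(1-\alpha)\Phi(\varepsilon r)}$ for all $r$. Its message consists of $O(d)$ reals. In the plane, it answers every query with variance $O_\alpha((\varepsilon h)^{-2}e^{-(1-\alpha)\varepsilon r})$.

**Arbitrary non-interactive protocols (Corollary 5.2).** Let $\varepsilon h\le1$ and $1\le\ln(1/\mu)\ll d$. Suppose there are $n\ge100/\mu$ users, at most a $\mu$ fraction lie within distance $r$ of the query, and we want error $\mu/10$. There is a sharp threshold at
$$r_*=\sqrt{8d\ln(1/\mu)}\,/\,\varepsilon.$$
At any fixed factor above $r_*$, $O(V_*/\mu)$ users suffice. At any fixed factor below it, the number of users needed is larger by a power of $1/\mu$.

The proofs address three difficulties.

1. Comparing two inputs directly gives only the exponent $\varepsilon r$. We instead compare one input with a cloud of distant inputs. A heat-flow computation bounds their Rényi divergence and produces the constant $1/8$.
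2. The squared norm of $d$-dimensional planar Laplace noise fluctuates by about $d^{3/2}/\varepsilon^2$, far more than $r^2$ when $r\approx\sqrt d/\varepsilon$. We use a noise density with a flat top, and publish the radius of the top so that the analyst can correct for the norm.
3. Exact unbiasedness is easiest with Gaussian noise, which violates pure GP. We write a Gaussian as a *signed* mixture of flat-top densities, and let the analyst apply the signed weights.

### 1.2 Related Work

The closest work is [LY24], from which we take the problem and the goal of distance-dependent noise. Instance-specific noise for a single DP query is studied further in [AD20, HT24]. Liang, Shu and Yi [LSY26] privatize function-valued data under GP with the $L^2$ metric between functions, which is a different privacy requirement from ours.

In central DP, KDE functionals are constructed in [HRW13, WNM23, MSW26]. Under local metric privacy, Zhou et al. [ZWT+24] use locality-sensitive hashing to answer KDE queries without bias and within an additive error. Aumüller and Jensen [AJ26] study near neighbor search in a related model. Without privacy, distance-dependent variance underlies hashing-based KDE [CS17]. We know of no earlier determination of the optimal decay rate under GP.

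Several of our ingredients are known. The factor $d$ in $V_*$ comes from bounding the trace of a Fisher information matrix, as in [BCÖ20]. The limit $a\to0$ of Lemma 3.1 follows from Donsker and Varadhan's comparison of rate functions [DV75], and differentiating Rényi divergences along a diffusion is a standard method [VW19]. Identity (7) is a radial analogue of the second-order formulas that debias Laplace noise [SC90, HIPS26].

## 2 Preliminaries

### 2.1 Geo-Privacy

**Definition 1** (Geo-Privacy [ABCP13, CABP13]). A mechanism $M$ on $\mathbb R^d$ is $\varepsilon$-GP if $\Pr[M(x)\in S]\le e^{\varepsilon\|x-x'\|}\Pr[M(x')\in S]$ for all $x,x'$ and all measurable $S$.

The parameters of independent mechanisms add. Adding Laplace noise of scale $K/\varepsilon$ to a $K$-Lipschitz function is $\varepsilon$-GP. Rescaling space preserves $\varepsilon h$ and $\varepsilon r$, so we may normalize $\varepsilon$ in proofs. The next routine lemma is proved in Appendix A.1.

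**Lemma 2.1.** *An $\varepsilon$-GP mechanism has jointly measurable densities $p_x(y)>0$, with respect to a probability measure $\lambda$, such that $x\mapsto\ln p_x(y)$ is $\varepsilon$-Lipschitz for every $y$.*

Write $\psi(x,y)=\nabla_x\ln p_x(y)$ where the gradient exists, and $\psi=0$ elsewhere. Then $\|\psi\|\le\varepsilon$. By the theorems of Rademacher and Fubini, for almost every $x$ the gradient exists for $\lambda$-almost every $y$.

### 2.2 Private Functionals

**Definition 2.** An *unbiased $\varepsilon$-GP functional* consists of an $\varepsilon$-GP mechanism $M$ and a jointly measurable estimator $\hat\kappa_t(y)$ such that $\mathbb E[\hat\kappa_t(M(x))]=\kappa_t(x)$ for all $x,t\in\mathbb R^d$. Its *variance profile* is
$$V(r)=\sup_{\|x-t\|\ge r}\operatorname{Var}[\hat\kappa_t(M(x))].$$

The message space is arbitrary. Public randomness and the analyst's randomness may be included in the message.

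### 2.3 Smooth Sensitivity for One Query

This subsection only justifies Table 1. Suppose $B(x)$ bounds $|f(x)-f(x')|/\|x-x'\|$ whenever $\|x-x'\|\le\Lambda$, and $\ln B$ is $\gamma$-Lipschitz. Let $Z$ have Student's distribution with three degrees of freedom. By [LY24], releasing $f(x)+B(x)Z/\eta$ satisfies the GP inequality with parameter $3\gamma+2\eta/\sqrt3$ for inputs within distance $\Lambda$. Subdividing segments extends this to all pairs.

The KDE application in [LY24] takes $\Lambda=\infty$, which forces $B(x)\ge(1-\kappa_t(x))/\|x-t\|$. For $\varepsilon h\le1$, one may instead take $\Lambda=1/\varepsilon$, $\gamma=\varepsilon/4$, $\eta=\sqrt3\varepsilon/8$ and $B(x)=(C/h)e^{-\gamma\|x-t\|}$. These two choices give the first two rows of the table.

## 3 Lower Bounds for Private Functionals

We normalize $\varepsilon=1$ in the lemmas and proofs of this section. Let $G$ denote a standard Gaussian vector in $\mathbb R^d$.

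### 3.1 Confusing a Point with a Distant Cloud

**Lemma 3.1** (Gaussian smoothing). *Let $f>0$ be integrable on $\mathbb R^d$, with $\ln f$ being $\ell$-Lipschitz. Put $f_s(z)=\mathbb E f(z+\sqrt sG)$. For $a\ge0$ and $T>0$,*
$$\int f^{1+a}f_T^{-a}\le e^{a(1+a)\ell^2T/8}\int f.$$

*Proof.* We have $e^{-\ell\|u\|}\le f(z+u)/f(z)\le e^{\ell\|u\|}$. Hence $f_s/f$ is bounded above and away from zero, uniformly in $z$ and $s\le T$, and tends to $1$ as $s\to0$. Differentiating the Gaussian kernel shows that the first two spatial derivatives of $f_s$ are bounded by a constant multiple of $f$, locally uniformly in $s>0$. These bounds justify the differentiation and the integration by parts below.

Let $J(s)=\int f^{1+a}f_s^{-a}$. Since $\partial_sf_s=\frac12\Delta f_s$,
$$J'(s)=-\frac a2\int\Big(\frac f{f_s}\Big)^{1+a}\Delta f_s
=\frac{a(1+a)}2\int f^{1+a}f_s^{-a}\,\big\langle\nabla\ln f-\nabla\ln f_s,\ \nabla\ln f_s\big\rangle.$$
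Any two vectors satisfy $\langle u-w,w\rangle\le\|u\|^2/4$. So $J'(s)\le a(1+a)\ell^2J(s)/8$. The lemma follows because $J(s)\to\int f$ as $s\to0$. ∎

A Gaussian perturbation with variance $T$ per coordinate has length about $\sqrt{dT}$, yet the bound above does not involve $d$. We now turn this into a statement about distant inputs. For $0<2r<d-1$, let
$$\tau(r)=\frac{r^2}{8(d-1-2r)}.$$

**Lemma 3.2** (Distant cloud). *Let $0<2r<d-1$. There are a probability density $\pi$ with $\ln\pi$ being $1$-Lipschitz, and a probability measure $\nu$ on $\{v:\|v\|\ge r\}$, with the following property. For any $1$-GP mechanism, put*
$$\bar p_z=\mathbb E_{v\sim\nu}\,p_{z+v},\qquad L(z,y)=p_z(y)/\bar p_z(y).$$
*If $z\sim\pi$ and $Y\sim M(z)$, then $\mathbb E[L(z,Y)^a]\le3e^{a(1+a)\tau(r)}$ for all $a\in[0,1]$.*

*Proof.* Define $T$ by $\sqrt T=\sqrt{d-1}-\sqrt{d-1-2r}$. Then
$$\sqrt{T(d-1)}-T/2=r\qquad\text{and}\qquad T<8\tau(r).$$
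Let $U=\sqrt TG$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|G\|\le1$, so $\mathbb E\|U\|\ge\sqrt{T(d-1)}$. Gaussian concentration gives $\mathbb Ee^{\mathbb E\|U\|-\|U\|}\le e^{T/2}$ (see [BLM13, Theorems 3.20 and 5.5]). Thus $\mathbb Ee^{r-\|U\|}\le1$, and so $\mathbb Ee^{(r-\|U\|)_+}\le2$.

Choose $\delta\in(0,1]$ so small that $(1+\delta)^2T\le8\tau(r)$ and the weight $D=e^{\delta\|U\|+(r-\|U\|)_+}$ has $\mathbb ED\le3$. Let $\pi(z)\propto e^{-\delta\|z\|}$. Push $U$ outward to
$$U'=\max(r,\|U\|)\,U/\|U\|,$$
and let $\nu$ be the law of $U'$ after reweighting by $D/\mathbb ED$.

For $\lambda$-almost every $y$, the function $f(z)=\pi(z)p_z(y)$ is integrable, and its logarithm is $(1+\delta)$-Lipschitz. Since $\|U'-U\|=(r-\|U\|)_+$,
$$f_T(z)\le\pi(z)\,\mathbb E[D\,p_{z+U'}(y)]\le3\pi(z)\bar p_z(y).$$
Lemma 3.1 therefore gives
$$\int\pi(z)p_z(y)L(z,y)^a\,dz\le3^ae^{a(1+a)\tau(r)}\int\pi(z)p_z(y)\,dz.$$
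Integrating over $y$ completes the proof. ∎

### 3.2 The Variance Profile

**Lemma 3.3.** *Let $h\le2\sqrt d$. Every unbiased $1$-GP functional satisfies*
$$V(r)\ge V_*e^{-r}/33\qquad\text{for all }r\ge0.\tag{2}$$
*If $2(r+h)<d-1$, then for every $a\in(0,1]$ it also satisfies*
$$V(r)^a\,V(0)^{1-a}\ge\frac{V_*}{100}\,e^{-a(1+a)\tau(r+h)}.\tag{3}$$

*Proof.* Let $S(r)=\sup_{\|x-t\|\ge r}\mathbb E[\hat\kappa_t(M(x))^2]$. Every $x$ is within distance $r$ of a point at distance at least $r$ from $t$. Privacy therefore gives $S(0)\le e^rS(r)$. In particular, we may assume that all second moments are bounded.

*Step 1: differentiating the mean.* Fix $z$ at which $\ln p_z(y)$ is differentiable for almost every $y$. For a unit vector $\theta$ and $|u|\le1$, we have $|p_{z+u\theta}-p_z|\le2|u|p_z$. By dominated convergence, for every $t$ and every constant $k$,
$$\langle\theta,\nabla\kappa_t(z)\rangle=\mathbb E_{Y\sim M(z)}\big[(\hat\kappa_t(Y)-k)\,\langle\theta,\psi(z,Y)\rangle\big].$$
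Now draw $z$ from any density, draw $Y\sim M(z)$, and draw an independent uniform unit vector $\theta$. Setting $t=z-\rho\theta$ gives
$$\frac\rho{h^2}e^{-\rho^2/(2h^2)}\le\mathbb E\big[|\hat\kappa_t(Y)-k|\cdot|\langle\theta,\psi\rangle|\big],
\qquad\mathbb E\big[\langle\theta,\psi\rangle^2\mid z,Y\big]\le\frac1d.\tag{4}$$
The second inequality uses the fact that $M$ does not depend on $t$.

*Step 2: variances and second moments.* Taking $k=e^{-\rho^2/(2h^2)}$ in (4) and applying Cauchy–Schwarz yields
$$V(\rho)\ge V_*(\rho/h)^2e^{-\rho^2/h^2}.$$
Use this at $\rho=\max(r,h)$. Since $V$ is non-increasing and $V_*\ge1/4$, we get $V(r)\ge e^{-r^2/h^2}/(4e)$. Hence
$$S(r)\le V(r)+e^{-r^2/h^2}\le12V(r).\tag{5}$$
Also $S(r)\ge e^{-r}S(0)\ge e^{-r}V(h)\ge e^{-r}V_*/e$. Together with (5), this proves (2).

*Step 3: changing measure to the cloud.* Take $\pi$, $\nu$ and $L$ from Lemma 3.2 with radius $r+h$. Apply (4) with $z\sim\pi$, $\rho=h$ and $k=0$. Write $\hat\kappa=\hat\kappa_t(Y)$. As $L$ does not depend on $\theta$, the Cauchy–Schwarz and Hölder inequalities give
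$$\frac1{eh^2}\le\mathbb E[\hat\kappa^2L^{-a}]\cdot\mathbb E[L^a\langle\theta,\psi\rangle^2]
\le\mathbb E[\hat\kappa^2/L]^a\ \mathbb E[\hat\kappa^2]^{1-a}\cdot\frac{\mathbb E[L^a]}d.$$
The quantity $\mathbb E[\hat\kappa^2/L]$ is the second moment when the input is $z+v$ with $v\sim\nu$. This input is at distance at least $r$ from $t$, so $\mathbb E[\hat\kappa^2/L]\le S(r)$. Also $\mathbb E[\hat\kappa^2]\le S(0)$. Lemma 3.2, inequality (5) and $36e<100$ now give (3). ∎

**Theorem 3.4** (Lower bound). *Let $\varepsilon h\le2\sqrt d$. Every unbiased $\varepsilon$-GP functional satisfies the following.*

1. *For all $r\ge0$, both $V(r)\ge cV_*e^{-\varepsilon r}$ and $V(r)\ge cV_*e^{-C\Phi(\varepsilon r)}$.*
2. *If $V(0)\le KV_*$ with $K\ge1$, then for $\alpha\in(0,1]$ and $\varepsilon r\le\alpha d/32$,*
$$V(r)\ge(CK)^{-8/\alpha}\,V_*\exp\Big(-(1+\alpha)\frac{\varepsilon^2r^2}{8d}\Big).$$

*Proof.* We start with part 2. If $d<(64/\alpha)^2$, then $r\le128/\alpha$ and (2) suffices. Otherwise $h\le\alpha d/32$ and $1+2(r+h)\le\alpha d/6$. Take $a=\alpha/8$. Since $(r+h)^2\le(1+a)r^2+36d/\alpha$,
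$$(1+a)\tau(r+h)\le\frac{(1+\alpha/8)^2}{1-\alpha/6}\cdot\frac{r^2}{8d}+\frac7\alpha\le(1+\alpha)\frac{r^2}{8d}+\frac7\alpha.$$
By (3), $V(r)\ge(100K)^{-1/a}V_*e^{-(1+a)\tau(r+h)}$, which proves part 2.

The first bound in part 1 is (2). It implies the second when $r\le128$, and by (1) also when $r\ge d/32$. In the remaining case $d>64^2$ and $r<d/32$, so $1+2(r+h)\le d/6$. Then $2\tau(r+h)\le r^2/d+3=8\Phi(r)+3$, and we apply (3) with $a=1$. ∎

## 4 A Matching GP Mechanism

Our estimator is a product of two independent factors. A wide *window* suppresses distant users, and a Fourier feature narrows the mean to bandwidth $h$.

Fix $\alpha\in(0,1]$ and put $\eta=\alpha/4$. Normalize $\varepsilon=1+\eta$, so that the window gets budget $1$ and the feature gets budget $\eta$. Define
$$\sigma=(1+\eta)\sqrt d,\qquad\varphi(\rho)=(2\pi\sigma^2)^{-d/2}e^{-\rho^2/(2\sigma^2)},\qquad b(\rho)=\frac{1+\rho}{\sigma^2}.$$

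### 4.1 Flat-Top Noise with a Published Radius

**Definition 3.** Draw $(R,Z)\in(0,\infty)\times\mathbb R^d$ with density
$$\frac1N\,b(\rho)\,\varphi(\rho)\,e^{-(\|z\|-\rho)_+},$$
where $N$ is the normalizing constant. On input $x$, the *flat-top mechanism* releases $R$ and $Y=x+Z$.

The log-density of $(R,Y)$ is $1$-Lipschitz in $x$, so the mechanism is $1$-GP. Appendix A.3 gives a sampler. Let $\Omega_d$ be the volume of the unit ball.

**Lemma 4.1.** *We have $N\le4/\eta$ and $\varphi(0)\,\Omega_d\,d!\le1$.*

*Proof.* Since $e^{-(\|z\|-\rho)_+}=\int_0^\infty e^{-u}\mathbf 1\{\|z\|\le\rho+u\}\,du$,
$$\int e^{-(\|z\|-\rho)_+}dz=\Omega_d\int_0^\infty(\rho+u)^de^{-u}du=\Omega_d\sum_{k=0}^d\frac{d!}{k!}\rho^k.\tag{6}$$
Let $I_k=\int_0^\infty\rho^k\varphi(\rho)\,d\rho$. Then $N=\sum_{k=0}^d(m_{k,0}+m_{k,1})$, where
$$m_{k,j}=\frac{\Omega_d\,d!\,I_{k+j}}{k!\,\sigma^2}.$$

For $k\ge1$, integration by parts gives $I_{k+1}=k\sigma^2I_{k-1}$. In particular $m_{d,1}=\int\varphi(\|z\|)\,dz=1$. By Cauchy–Schwarz, $I_k^2\le I_{k-1}I_{k+1}$, so $I_k\le I_{k+1}/(\sigma\sqrt k)$. Therefore
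$$m_{k-1,1}/m_{k,1}\le\sqrt k/\sigma\le1/(1+\eta)\qquad(1\le k\le d).$$
Since also $I_0/I_1=\sqrt{\pi/2}/\sigma$, we have $m_{k,0}\le2m_{k,1}$ for all $k$. Summing gives $N\le3(1+\eta)/\eta\le4/\eta$. Finally, $\varphi(0)\Omega_d\,d!=m_{0,1}\le1$. ∎

### 4.2 The Window

Given a query $t$, the analyst computes
$$W_t=N\,w(R)\exp\Big(\frac{R^2-\|Y-t\|^2}{8\sigma^2}\Big),\qquad w(\rho)=\frac34\Big(1-\frac{3\rho^2}{4\sigma^2(1+\rho)}\Big).$$
The weight $w$ is negative for large radii. Write $v=x-t$ and $r=\|v\|$.

**Lemma 4.2** (Mean). *$\mathbb E[W_t]=e^{-3r^2/(32\sigma^2)}$.*

*Proof.* Let $q(\rho)=\varphi(\rho)e^{\rho^2/(8\sigma^2)}=\varphi(0)e^{-3\rho^2/(8\sigma^2)}$. Direct differentiation gives
$$-q'-q''=\frac3{4\sigma^2}\Big(1+\rho-\frac{3\rho^2}{4\sigma^2}\Big)q=b\,w\,q.$$
Note that $q'(0)=0$ and $(q'+q'')e^\rho=(q'e^\rho)'$. Splitting the integral at $\rho=s$ gives
$$\int_0^\infty(-q'-q'')(\rho)\,e^{-(s-\rho)_+}d\rho=-q'(s)+\big(q(s)+q'(s)\big)=q(s).\tag{7}$$
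Lemma 4.3 below shows that $W_t$ is integrable, so we may integrate over $\rho$ first:
$$\mathbb E[W_t]=\int q(\|z\|)\,e^{-\|z+v\|^2/(8\sigma^2)}dz
=e^{-r^2/(8\sigma^2)}\int\varphi(\|z\|)\,e^{-\langle z,v\rangle/(4\sigma^2)}dz.$$
The last integral is a Gaussian moment generating function and equals $e^{r^2/(32\sigma^2)}$. ∎

**Lemma 4.3** (Second moment).
$$\mathbb E[W_t^2]\le\frac C\eta\min\Big\{e^{-r^2/(8\sigma^2)}+e^{-\sigma^2/8},\ \ e^{4\sigma^2-r}\Big\}.$$

*Proof.* Since $w^2\le1+b^2$, we have $\mathbb E[W_t^2]\le NH$, where
$$H=\varphi(0)\int\Psi(\|z\|)\,e^{-\|z+v\|^2/(4\sigma^2)}dz,\qquad
\Psi(s)=\int_0^\infty(b+b^3)(\rho)\,e^{-\rho^2/(4\sigma^2)-(s-\rho)_+}d\rho.$$
By Lemma 4.1 it suffices to bound $H$. We use the following estimate, proved in Appendix A.2.

**Claim 4.4.** *For $s\ge0$ and $l\in[0,1]$, $\ \Psi(s)\le C\min\{\sigma,(1-l)^{-1}\}\,e^{l^2\sigma^2-ls}$.*

For the first bound, put $l_0=0.99$ and split the integral at $\|z\|=2l_0\sigma^2$. In the inner region, taking $l=\|z\|/(2\sigma^2)$ gives $\Psi(\|z\|)\le Ce^{-\|z\|^2/(4\sigma^2)}$. Since
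$$\|z\|^2+\|z+v\|^2=2\|z+v/2\|^2+r^2/2,$$
this region contributes at most $Ce^{-r^2/(8\sigma^2)}$.

In the outer region, taking $l=l_0$ gives
$$\Psi(\|z\|)^2\le Ce^{2l_0^2\sigma^2-2l_0\|z\|}\le Ce^{(l_0-2l_0^2)\sigma^2-\|z\|/2}\le Ce^{-0.97\sigma^2-\|z\|/2}.$$
By Lemma 4.1, $\varphi(0)\int e^{-\|z\|/2}dz=\varphi(0)\Omega_d\,d!\,2^d\le e^{0.7\sigma^2}$. Also $\varphi(0)\int e^{-\|z+v\|^2/(2\sigma^2)}dz=1$. By Cauchy–Schwarz, this region contributes at most $Ce^{-0.135\sigma^2}\le Ce^{-\sigma^2/8}$.

For the second bound, take $l=1$ everywhere and put $y=z+v$. We have
$$-\|z\|\le-r+\|y\|\le-r+2\sigma^2+\|y\|^2/(8\sigma^2).$$
Therefore
$$H\le C\sigma e^{3\sigma^2-r}\varphi(0)\int e^{-\|y\|^2/(8\sigma^2)}dy=C\sigma2^de^{3\sigma^2-r}\le Ce^{4\sigma^2-r}.\qquad∎$$

### 4.3 The Functional

**Theorem 4.5** (Upper bound). *Let $\varepsilon h\le2\sqrt d$ and $\alpha\in(0,1]$. There is an unbiased $\varepsilon$-GP functional, with messages of $2d+3$ reals, such that for all $r\ge0$,*
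$$V(r)\le C\alpha^{-3}\,V_*\,e^{-(1-\alpha)\Phi(\varepsilon r)}.$$

*Proof.* Since $h\le2\sigma$, the number $\beta^2=1/h^2-3/(16\sigma^2)$ is positive. The user runs the flat-top mechanism. Independently, the user draws $\omega\sim\mathcal N(0,\beta^2I_d)$ and a uniform phase $\vartheta\in[0,2\pi)$, and sets
$$F=\cos(\langle\omega,x\rangle+\vartheta)+\mathrm{Lap}(0,\|\omega\|/\eta).$$
The message is $(R,Y,\omega,\vartheta,F)$. Given $(\omega,\vartheta)$, the cosine is $\|\omega\|$-Lipschitz in $x$, so the message is $(1+\eta)$-GP. The analyst outputs
$$\hat\kappa_t=W_tX_t,\qquad X_t=2F\cos(\langle\omega,t\rangle+\vartheta).$$

As in [RR07], $\mathbb E[X_t]=\mathbb E\cos\langle\omega,v\rangle=e^{-\beta^2r^2/2}$. By independence and Lemma 4.2, $\mathbb E[\hat\kappa_t]=e^{-r^2/(2h^2)}$, as required. Moreover,
$$\mathbb E[X_t^2]\le2+4d\beta^2/\eta^2\le CV_*/\eta^2,$$
because $V_*\ge1/4$.

It remains to express Lemma 4.3 in terms of $s=\varepsilon r$. Since $(1+\eta)^{-4}\ge1-\alpha$,
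$$\min\Big\{\frac{r^2}{8\sigma^2},\frac{\sigma^2}8\Big\}\ge(1-\alpha)\frac{\min(s,d)^2}{8d}.$$
For $s\ge8d$,
$$r-4\sigma^2=\frac{s-4(1+\eta)^3d}{1+\eta}\ge(1-\alpha)(s-8d).$$
Thus $\mathbb E[\hat\kappa_t^2]\le C\eta^{-3}V_*e^{-(1-\alpha)\Phi(s)}$. The theorem follows because $\Phi$ is non-decreasing. ∎

**Remark.** Once $N$ is computed, evaluating $\hat\kappa_t$ takes $O(d)$ operations. By Theorem 3.4, the leading constant of $\Phi$ is optimal for $\varepsilon r\gg d$. It is also optimal for $\sqrt d\ll\varepsilon r\ll d$ among functionals with $V(0)=O(V_*)$.

## 5 Application: Density Estimation in Sparse Regions

We now drop unbiasedness and allow arbitrary aggregation. In a *non-interactive $\varepsilon$-GP protocol*, public randomness is drawn first. Given it, the users independently apply $\varepsilon$-GP mechanisms, possibly different ones. The analyst then receives $t$ and computes an answer in any way.

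**Definition 4.** A query $t$ is *$(\mu,r)$-sparse* for a dataset if at most $\mu n$ users lie at distance less than $r$ from $t$. A protocol for $n$ users is *$(\mu,r)$-accurate* if, for every dataset and every such query, its answer is within $\mu/10$ of $A(t)$ with probability at least $0.9$.

**Theorem 5.1.** *Let $\varepsilon h\le1$, $0<\mu\le1$, $0<2\varepsilon r<d-1$ and $e^{-r^2/(2h^2)}\le\mu/100$. If a non-interactive $\varepsilon$-GP protocol for $n\ge100/\mu$ users is $(\mu,r)$-accurate, then for all $a\in[0,1]$,*
$$n\ge c\,V_*\,\mu^{-1-a}\,e^{-a(1+a)\tau(\varepsilon r)}.$$

Some lower limit on $n$ is needed, since the constant answer $0$ is accurate when $n<1/\mu$.

*Proof.* Normalize $\varepsilon=1$, and take $\pi$ and $\nu$ from Lemma 3.2. They do not depend on the mechanisms. Draw $z\sim\pi$ and a uniform unit vector $\theta$, and let $t=z$. Each user independently joins a cluster with probability $q=\mu/2$, and otherwise is placed at $z+v_i$ with $v_i\sim\nu$. The cluster is at $z$ under hypothesis $H_0$, and at $z+3h\theta$ under $H_1$.

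By Chebyshev's inequality, the cluster size lies in $[\mu n/4,\mu n]$ with probability at least $0.92$. In that event $t$ is sparse. Moreover $A(t)\ge\mu/4$ under $H_0$, while $A(t)\le\mu e^{-9/2}+\mu/100<0.03\mu$ under $H_1$. Comparing the answer with $0.14\mu$ therefore identifies each hypothesis with probability more than $0.8$.

Consider the joint law of $z$, $\theta$, the public randomness and the messages. By Pinsker's inequality, its Kullback–Leibler divergence under $H_1$ from that under $H_0$ is at least $0.72$. The messages are conditionally independent, so this divergence is at most the sum of the users' expected $\chi^2$-divergences.

Fix a user and the public randomness. The message density is $Q_z=(1-q)\bar p_z+qp_z$ under $H_0$, and $Q_z+q(p_{z+3h\theta}-p_z)$ under $H_1$. Write $z'=z+\rho\theta$. Integrating along the segment and applying Cauchy–Schwarz gives
$$\mathbb E[\chi^2]\le3hq^2\int_0^{3h}\mathbb E_{z,\theta}\int\frac{p_{z'}(y)^2\,\langle\theta,\psi(z',y)\rangle^2}{Q_z(y)}\,d\lambda(y)\,d\rho.$$
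Since $\rho\le3$, we have $\pi(z)\le e^3\pi(z')$ and $Q_z\ge e^{-3}Q_{z'}$. Change variables from $z$ to $z'$, and then average over $\theta$, to get
$$\mathbb E[\chi^2]\le\frac{9e^6h^2q^2}d\ \mathbb E_{z\sim\pi}\int\frac{p_z^2}{Q_z}\,d\lambda.$$
Finally,
$$Q_z\ge((1-q)\bar p_z)^a(qp_z)^{1-a}\ge\tfrac12q^{1-a}p_zL^{-a}.$$
Lemma 3.2 now gives $\mathbb E[\chi^2]\le CV_*^{-1}\mu^{1+a}e^{a(1+a)\tau(r)}$. Summing over the $n$ users proves the theorem. ∎

**Corollary 5.2** (Sharp threshold). *For each $\zeta\in(0,1)$ there are $c_\zeta,C_\zeta>0$ such that the following holds. Let $\varepsilon h\le1$ and $1\le\ln(1/\mu)\le c_\zeta d$, and put $r_*=\sqrt{8d\ln(1/\mu)}/\varepsilon$.*

1. *A $(\mu,(1+\zeta)r_*)$-accurate non-interactive $\varepsilon$-GP protocol exists for every $n\ge C_\zeta V_*/\mu$.*
2. *Every $(\mu,(1-\zeta)r_*)$-accurate non-interactive $\varepsilon$-GP protocol with $n\ge100/\mu$ has $n\ge cV_*\mu^{-1-\zeta^2/4}$.*

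*Proof.* Taking $c_\zeta$ small makes $d$ large and $\varepsilon r_*/d$ small.

For part 1, let $r=(1+\zeta)r_*$, so that $\Phi(\varepsilon r)=(1+\zeta)^2\ln(1/\mu)$. Average the estimates of Theorem 4.5 with $\alpha=\zeta/2$. At a sparse query, the variance is at most
$$(\mu V(0)+V(r))/n\le C\zeta^{-3}V_*\mu/n.$$
Chebyshev's inequality gives the claim.

For part 2, let $r=(1-\zeta)r_*$. For small $c_\zeta$, the hypotheses of Theorem 5.1 hold and $\tau(\varepsilon r)\le(1-\zeta)\ln(1/\mu)$. Take $a=\zeta/2$ and note that $a-a(1+a)(1-\zeta)\ge\zeta^2/4$. ∎

**Remark.** If $t$ is known in advance, the mechanism of Section 2.3 is $(\mu,r)$-accurate with $O(1/(\varepsilon^2h^2\mu))$ users already at $r=2\ln(1/\mu)/\varepsilon$, in every dimension.

## 6 Conclusions

Instance-specific noise extends from one KDE query to the whole functional, but in high dimension its benefit begins only at distance about $\sqrt d/\varepsilon$. We have determined the optimal exponent up to constant factors at all distances, and sharply in the two ranges described after Theorem 4.5.

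We have not determined the leading constant when $\varepsilon r=\Theta(d)$, or whether $1/8$ can be exceeded by allowing $V(0)$ to be exponentially large in $\varepsilon^2r^2/d$. Bandwidths above $2\sqrt d/\varepsilon$, approximate GP and interactive protocols also remain to be studied.

## A Deferred Proofs and Derivations

### A.1 Proof of Lemma 2.1

Let $\lambda$ be the law of $M(0)$. For each $x\in\mathbb Q^d$, choose a density $p_x$ of $M(x)$ with respect to $\lambda$, taking $p_0=1$. The countably many inequalities $p_x(y)\le e^{\varepsilon\|x-x'\|}p_{x'}(y)$ hold outside a single null set. On that set, redefine all the densities to be $1$.

Extend $\ln p_x(y)$ to all $x$ by continuity. The extension is Lipschitz in $x$ and measurable in $y$, hence jointly measurable. If rational points $x_k$ tend to $x$, then $p_{x_k}\to p_x$ boundedly, and privacy gives $\Pr[M(x_k)\in S]\to\Pr[M(x)\in S]$. So $p_x$ is a density of $M(x)$. ∎

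### A.2 Proof of Claim 4.4

Put $u=\rho-2l\sigma^2$ and $k(\rho)=e^{l(s-\rho)-(s-\rho)_+}$, so that $k\le1$. Completing the square gives
$$\Psi(s)=e^{l^2\sigma^2-ls}\int_0^\infty(b+b^3)\,e^{-u^2/(4\sigma^2)}\,k(\rho)\,d\rho.$$
Let $\xi=(1+|u|)/\sigma^2$. Then $b\le2l+\xi$, so $b+b^3\le34l+\xi+4\xi^3$. Since $\sigma\ge1$,
$$\int_{\mathbb R}(\xi+4\xi^3)\,e^{-u^2/(4\sigma^2)}du\le C.$$
The term $34l$ vanishes when $l=0$. It always contributes at most $34\int_{\mathbb R}e^{-u^2/(4\sigma^2)}du\le C\sigma$. For $0<l<1$ it also contributes at most
$$34\,l\int_{\mathbb R}k(\rho)\,d\rho=34\,l\Big(\frac1l+\frac1{1-l}\Big)=\frac{34}{1-l}.$$
Since $\min\{\sigma,(1-l)^{-1}\}\ge1$, the claim follows. ∎

### A.3 Generating the Flat-Top Noise

Expanding $(\rho+u)^d$ in (6) expresses the law of $(R,Z)$ as a finite mixture, which can be sampled as follows.

1. Choose $(k,j)\in\{0,\dots,d\}\times\{0,1\}$ with probability $m_{k,j}/N$.
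2. Independently draw $R\sim\sigma\chi_{k+j+1}$ and $E\sim\mathrm{Gamma}(d-k+1,1)$.
3. Draw $Z$ uniformly from the ball of radius $R+E$ centered at the origin.
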